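# Small Social Circuits behind Optimal Multi-agent Deliberation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether communication corrects a language-model agent or traps it in an echo chamber depends on which messages are delivered. However, one round offers exponentially many message combinations, and further rounds create a game against generated and possibly adversarial messages. We show that this game can be solved approximately on a much smaller state space. Consider softmax transformers of any width with $H$ heads in total, keys of norm at most $1$, queries of norm at most $B$, and scores that amplify attention errors by at most $\Lambda$. A conversation of $T$ tokens has a random *social circuit* of $He^{B}\,\mathrm{poly}(B,\Lambda/\varepsilon,\log TH)$ token records that preserves every agent's scores within $\varepsilon$. The circuit stores no vectors, determines the law of its own updates, and stays accurate when messages are chosen by observing it. Dynamic programming over circuits gives a moderator within $\varepsilon$ of every strategy that tolerates $\varepsilon$-perturbations of the decoding scores. The running time is exponential only in the circuit's description length. The factor $e^B$ is necessary for memory and, under the Exponential Time Hypothesis, for time.

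## 1 Introduction

Language-model agents can share evidence by exchanging messages, and they can share mistakes in the same way. Meng et al. (2026) trace both effects through the receiver's activations. Their Circuit-Guided Deliberation (CGD) scores every combination of $n$ candidate messages from these activations and delivers the best one.

They leave two difficulties open. It is unknown how few activations can preserve a message's effect, and scoring all combinations takes $2^n$ receiver runs. The second difficulty grows in a longer debate, because each delivered message changes what agents say next. A moderator that wants to prevent an echo chamber must plan over a tree of conversations. We therefore ask:

*How much of a conversation must a moderator track, and how long must it compute, to select messages almost optimally over many rounds?*

We show that one quantity governs both costs: $e^B$, where $B$ bounds the attention logits. Each head keeps a token with probability proportional to the largest attention that any query could give it. All later activations are computed from the kept tokens alone. The list of kept tokens then acts as the state of the whole team. An optimizer could exploit the errors of an ordinary approximate model, so we prove that this state stays accurate under every strategy.

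Our contributions are as follows:

- We construct social circuits of $\widetilde O(e^B)$ records per head at fixed stability and accuracy, where $\widetilde O$ hides polynomial factors in $B$ and $\log TH$. They preserve the scores of deep transformers of any width under adaptively chosen messages (Theorem 1).
- We solve multi-round moderation with random, generated, and adversarial messages by dynamic programming over circuits (Theorem 2). One-round message selection is the simplest case.
- We prove matching lower bounds in $e^B$ for time and memory. We also show that selection from outputs alone can need exponentially many runs, and that the decoding tolerance cannot be removed (Theorem 3).

In particular, let $B=\beta\ln T$ with $0<\beta\le1$, let $H$ and $\Lambda$ be $T^{o(1)}$, and let the instance have polynomial size. Moderation to constant accuracy then takes time $\exp(T^{\beta+o(1)})$. Under the Exponential Time Hypothesis (ETH), the exponent $\beta$ is optimal.

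## 2 Related Work

**Communication design and selection.** Debate (Du et al., 2024) and learned communication graphs (Zhang et al., 2025) improve collective answers empirically. Meng et al. (2026) bound the utility lost by CGD's learned score when all combinations are enumerated. We take the score as given and study the cost of optimizing it.

**Optimization over transformers.** Finding good hard prompts is NP-hard in general (Yu et al., 2026). Ataei (2026) gives algorithms and hardness results for certifying an attention head. Akman et al. (2026) apply quantized dynamic programming to transformer training. We know of no earlier subexponential algorithm for interactive control of deep transformers of unrestricted width.

**Attention coresets.** For one head of dimension $d$, Liberty et al. (2026) prove that $O(\sqrt d\,e^{B+o(B)}/\varepsilon)$ key–value pairs preserve attention, with a nearly matching lower bound. Cohen (2026) gives efficient constructions. Kochetkova et al. (2025) and Chen et al. (2026) study streams. These results depend on $\varepsilon$ more favorably than ours. However, their caches store vectors, so enumerating cache states is exponential in the width. Our circuit covers all layers and stores only tokens and positions.

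**Sampling under adaptivity.** We use online importance sampling (Cohen et al., 2016), whose robustness through fresh randomness is due to Braverman et al. (2021). Our dimension-free union bound adapts the expert construction of Ben-David et al. (2009) to perceptron updates. Alon et al. (2021) establish the general link between online learning and robust sampling. Searching over small samples goes back to Arora et al. (1995) and Lipton et al. (2003). Our tolerance follows robust dynamic programming (Iyengar, 2005).

## 3 Small Social Circuits

In this section, we describe the agents, sample a circuit, and state what it preserves.

### 3.1 Agents and Stability

Each agent is a causal transformer over a vocabulary $\mathcal V$, with at least one head. Agents may have different weights, depths, and widths. Let $H$ be the number of heads summed over all layers and agents.

On input $y_1,\dots,y_t$, the activation $h_t^0$ is a function of $(y_t,t)$. Each head in layer $\ell$ maps $(h_t^{\ell-1},t)$ to a query, a key, and a value. Their Euclidean norms always satisfy $\|q_t\|\le B$, $\|k_t\|\le1$, and $\|v_t\|\le1$. The head outputs $\mathrm{Att}_t(q_t)$, where

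$$
Z_t(q)=\sum_{j\le t}e^{\langle q,k_j\rangle},\qquad
\mathrm{Att}_t(q)=\frac1{Z_t(q)}\sum_{j\le t}e^{\langle q,k_j\rangle}v_j. \tag{1}
$$

The activation $h_t^\ell$ is a function of $h_t^{\ell-1}$ and the layer's head outputs at position $t$. The *readout* $F$ is a vector computed from the activations at the last position, and is zero on the empty input. It contains the token scores and any activation summaries. All these *local maps* are arbitrary. They can include residual connections, normalization, feed-forward networks, and rotary position encodings.

A *$\delta$-perturbed run* adds an arbitrary vector of norm at most $\delta$ to every head output as the computation proceeds. We assume that the agents are *$\Lambda$-stable* for some $\Lambda\ge1$. This means that for every input that can occur and every $\delta\le1$, such a run changes $F$ by at most $\Lambda\delta$ in $\|\cdot\|_\infty$.

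Lipschitz local maps imply stability. Suppose that the query maps are $\lambda B$-Lipschitz and the other local maps are $\lambda$-Lipschitz in the largest change of a vector argument, with $\lambda\ge1$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence the largest activation error in layer $\ell$ satisfies $E_\ell\le\lambda^2(1+4B)E_{\ell-1}+\lambda\delta$. At depth $L$, we may take $\Lambda=L(\lambda^2(1+4B))^L$, which does not depend on width or length.

Running times use exact real arithmetic. We write "poly" for a polynomial in $T$, $B$, $H$, $|\mathcal V|$, the model sizes, and the cost of evaluating local maps and payoffs.

### 3.2 Sampling a Circuit

Fix a parameter $K\ge1$. In a *circuit run*, each head gives position $t$ a random weight $\omega_t$. Let $\widehat Z_t$ and $\widehat{\mathrm{Att}}_t$ be the expressions in (1) with the $j$-th term of each sum multiplied by $\omega_j$. When the key $k_t$ arrives, define

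$$
s_t(q)=\frac{e^{\langle q,k_t\rangle}}{\widehat Z_{t-1}(q)+e^{\langle q,k_t\rangle}}.
$$

The head deterministically finds $r_t$ with $\|r_t\|\le B$ and $s_t(r_t)\ge\frac12\max_{\|q\|\le B}s_t(q)$. Using a fresh coin, it sets

$$
p_t=\min\{1,2Ks_t(r_t)\},\qquad
\omega_t=\begin{cases}1/p_t&\text{with probability }p_t,\\0&\text{otherwise.}\end{cases} \tag{2}
$$

It then outputs $\widehat{\mathrm{Att}}_t(q_t)$, which is defined because $p_1=1$. Later layers use these outputs. We denote the resulting readout by $\widehat F$.

Whenever $\omega_t>0$, we write the *record* (head, $t$, $y_t$). The *social circuit* consists of all records, together with each agent's current length and last token.

### 3.3 Key Observations

**Records determine their own activations.** A kept token attends only to kept tokens, and no record is ever removed. We can therefore recompute all kept keys, values, and weights from the records.

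**A head can single out only about $e^B$ tokens.** Two attention weights can differ by a factor $e^{2B}$. However, queries that favor different tokens also give some attention to each other's tokens. Lemma 1 turns this into a bound of order $e^B$.

**Observing the circuit does not bias it.** Each token is fixed before its coins are drawn, so the sampling errors form martingales. Lemma 2 controls them for all queries at once, in any dimension.

### 3.4 Theoretical Analysis

**Theorem 1 (Small circuits preserve scores).** *Let every input have at most $T$ tokens, and let $\eta\in(0,1)$. There are explicit choices of $K$ and*

$$
M=O\!\left(He^B(1+B)^3(\Lambda/\eta)^4\ln^2(2TH)\right)
$$

*with the following properties.*

1. *The circuit determines every agent's $\widehat F$. It also determines the law of the next circuit when a given token is delivered to given agents. This law has at most $2^H$ outcomes and is computable in time $2^H\,\mathrm{poly}$.*
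2. *Let tokens and recipients be chosen by any process, which may observe all earlier coins. With probability at least $1-\eta$, at all times the circuit has at most $M$ records and every agent satisfies $\|\widehat F-F\|_\infty\le\eta$.*

Appendix A.1 contains the proof. Theorem 1 identifies a small, reweighted set of activations that carries the effect of all messages. Score differences change by at most $2\eta$. As in Theorem 1 of Meng et al. (2026), every answer that leads by more than $2\eta$ is preserved.

## 4 Circuit-Guided Moderation

In this section, we use circuits as the states of a dynamic program.

### 4.1 Deliberation Protocols

A *protocol* is a rooted directed acyclic graph with $N$ nodes and edges in total, whose paths have at most $T$ edges. Each edge appends one token to the inputs of a specified, possibly empty, set of agents. All inputs start empty. The type of a node determines how its outgoing edge is chosen:

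- At a **moderator node** or an **adversary node**, that player chooses, knowing the whole history.
- At a **chance node**, the edge follows a given distribution.
- At a **speaking node**, the edges are indexed by $\mathcal V$. A specified agent decodes a token from its current scores, either greedily or by softmax sampling.

Each leaf has a payoff in $[0,1]$ that is a $1$-Lipschitz function of the agents' readouts in $\|\cdot\|_\infty$. It may be a rescaled activation score, or an indicator that the spoken answer is correct. The moderator maximizes the expected payoff and the adversary minimizes it.

One-round selection is a protocol with $N=O(T)$: it delivers the task, lets the moderator deliver or skip each message, and delivers the answer prefix. A debate among $m$ agents with turns of fixed length, where the moderator picks each speaker and audience, has $N=O(Tm2^m|\mathcal V|)$. Some of its senders may be adversaries who write arbitrary text.

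At *tolerance* $\gamma\ge0$, the adversary may also change each token score by at most $\gamma$ before every decoding step, and it breaks greedy ties. Let $\mathrm{val}(\pi,\gamma)$ be the expected payoff guaranteed by a moderator strategy $\pi$. Let $\mathrm{val}(\gamma)=\max_\pi\mathrm{val}(\pi,\gamma)$, where $\pi$ ranges over all history-dependent strategies. Without speaking nodes, $\gamma$ plays no role.

### 4.2 Message Selection

Given $\varepsilon$ and $\gamma$, apply Theorem 1 with $\eta=\varepsilon/4$. The *circuit game* is played on pairs of a protocol node and a circuit. It uses $\widehat F$ in place of $F$ and has tolerance $\gamma+\eta$. It ends with payoff zero if the circuit exceeds $M$ records.

We compute its value $\widehat V$ and an optimal moderator strategy by backward induction. In the real conversation, the strategy $\widehat\pi$ updates a circuit with its own coins and plays the move computed for that circuit. After an overflow it plays arbitrarily. The agents themselves run with full attention.

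### 4.3 Message-Selection Guarantees

Define

$$
\Gamma=He^B(1+B)^3(\Lambda/\varepsilon)^4\ln^3(2TH|\mathcal V|).
$$

**Theorem 2 (Near-optimal moderation).** *For every protocol, $\gamma\ge0$, and $\varepsilon\in(0,1)$, the value $\widehat V$ and strategy $\widehat\pi$ can be computed deterministically in time $Ne^{O(\Gamma)}\,\mathrm{poly}$. They satisfy*

$$
\mathrm{val}(\gamma)\ \ge\ \mathrm{val}(\widehat\pi,\gamma)\ \ge\ \widehat V-\varepsilon/2\ \ge\ \mathrm{val}(\gamma+\varepsilon)-\varepsilon. \tag{3}
$$

*Apart from the current node, $\widehat\pi$ remembers only $O(\Gamma)$ bits of the conversation.*

Appendix A.2 contains the proof. The exponent $\Gamma$ does not depend on width, and it grows only polylogarithmically with the length of the debate. When the payoff is correctness, (3) also audits the protocol for echo chambers. A large $\widehat V$ certifies that $\widehat\pi$ resists every coordinated attack by the adversarial senders. A small $\widehat V$ shows that no moderator does so at tolerance $\gamma+\varepsilon$.

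**Corollary 1 (Selection without enumeration).** *Suppose that the task, all candidate messages, and the answer prefix have $T$ tokens in total. Let $S(\mathcal A)\in[0,1]$ be a $1$-Lipschitz function of the readout after the combination $\mathcal A$. In time $e^{O(\Gamma)}\,\mathrm{poly}$, one can find $\widehat{\mathcal A}$ with $S(\widehat{\mathcal A})\ge\max_{\mathcal A}S(\mathcal A)-\varepsilon$ with probability at least $0.99$.*

## 5 Lower Bounds

We now show which parts of Theorem 2 are necessary. Each construction uses one agent whose local maps are ReLU networks of polynomial size. A strategy has $b$ *bits of memory* if it is a randomized machine with $2^b$ states that updates its state after each edge and moves using only its state and the current node.

**Theorem 3 (Limits of moderation).**

1. *(Time.) With two layers, $H=4$, $\Lambda=12$, $e^B=O(T)$, and no speaking nodes, distinguishing value $1$ from value $0$ is PSPACE-hard. Under ETH, it cannot be done in time $\exp(o(e^B))\,\mathrm{poly}$, even for one-round selection.*
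2. *(Memory.) With the same parameters, there are protocols of value $1$ in which guaranteeing payoff $1/2$ requires $\Omega(e^B)$ bits of memory.*
3. *(Internal access.) Suppose that a selector can only run the receiver on combinations of $n$ messages and observe the final readout. Coming within $1/2$ of the optimum in expectation requires $e^{\Omega(n)}$ runs, even when $H=1$, $B=0$, and $\Lambda=8$.*
4. *(Tolerance.) With one greedily decoded token, distinguishing $\mathrm{val}(0)=1$ from $\mathrm{val}(0)=0$ is PSPACE-hard, even when $H=2$, $B=0$, and $\Lambda=3$.*

Appendix A.3 contains the proof. Since $T$ is only an upper bound on length, the instances of part 1 also apply with $T=\lceil e^{B/\beta}\rceil$. This gives the optimality of $\beta$ stated in Section 1. On the receivers of part 3, Corollary 1 takes quasi-polynomial time.

## 6 Conclusion

A team of stable transformers can be tracked by a small list of sampled tokens, even while its messages are optimized against that list. This reduces multi-round moderation to dynamic programming. Up to factors for stability, accuracy, heads, and logarithms, the worst-case memory is $e^B$ bits. Under ETH, the worst-case time is exponential in the same quantity.

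## A Proofs

We first bound the size and error of one head's sample. We then prove the three theorems in order.

### A.1 Proofs for Small Social Circuits

**Lemma 1 (Number of tokens a head can single out).** *Let $\|k_j\|\le1$, $\|r_j\|\le B$, and $\omega_j\ge1$ for $j=1,\dots,R$, with $\sum_j\omega_j\le W$. Put $D_j=\sum_{i\le j}\omega_ie^{\langle r_j,k_i\rangle}$. If $\omega_je^{\langle r_j,k_j\rangle}\ge\alpha D_j$ for all $j$, where $\alpha>0$, then*

$$
R\le e^{B+2}(2B+\ln W+1)/\alpha .
$$

*Proof.* Each $\ln D_j$ lies in $[-B,B+\ln W]$. We split the indices into at most $2B+\ln W+1$ classes, within each of which the $D_j$ differ by a factor of at most $e$. Fix a nonempty class and relabel its indices $1,\dots,n$ in order, keeping the original values $D_j$. For $i\le j$,

$$
\frac{\omega_ie^{\langle r_j,k_i\rangle}}{D_j}
=\frac{\omega_ie^{\langle r_i,k_i\rangle}}{D_i}\cdot\frac{D_i}{D_j}\cdot e^{\langle r_j-r_i,k_i\rangle}
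\ge\frac\alpha e\,e^{\langle r_j-r_i,k_i\rangle}.
$$

For each $j$, the left side sums over $i\le j$ to at most one. Hence

$$
\sum_{i=1}^n\sum_{j=i}^ne^{\langle r_j-r_i,k_i\rangle}\le\frac{en}\alpha. \tag{4}
$$

Let $\mu_i$ be the mean of $r_i,\dots,r_n$. Put $d_i=\|r_i-\mu_i\|$ and $Q_i=\sum_{j\ge i}\|r_j-\mu_i\|^2$, with $Q_{n+1}=0$. A mean minimizes the sum of squared distances, so $Q_i\ge d_i^2+Q_{i+1}$ and $Q_1\le nB^2$. Thus $\sum_id_i^2\le nB^2$, and Cauchy–Schwarz gives $\sum_id_i\le nB$. Therefore

$$
\sum_{i=1}^n\sum_{j=i}^ne^{\langle r_j-r_i,k_i\rangle}
\overset{(a)}\ge\sum_{i=1}^n(n-i+1)e^{-d_i}
\overset{(b)}\ge n\,(n!)^{1/n}e^{-B}
\ge n^2e^{-B-1},
$$

where (a) uses Jensen's inequality and $\|k_i\|\le1$, and (b) uses the AM–GM inequality. Comparing with (4) gives $n\le e^{B+2}/\alpha$. Summing over the classes proves the lemma. ∎

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Let $X_1,\dots,X_T$ be martingale differences in a Hilbert space. Suppose that almost surely $\|X_t\|\le a$ for all $t$ and $\sum_t\mathbb E[\|X_t\|^2\mid\text{past}]\le\sigma^2$. Then

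$$
\Pr\Big(\max_t\Big\|\sum_{j\le t}X_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sigma^2+2ar/3}\Big). \tag{5}
$$

**Lemma 2 (Accuracy under adaptive messages).** *Let $\delta,\zeta\in(0,1]$. Set $\rho=\delta/34$, $J=\lfloor B^2/\rho^2\rfloor$, $I=\lceil\log_2(Te^{2B})\rceil$, and*

$$
K=\left\lceil36\rho^{-2}\ln\frac{2(I+1)(2T+1)^J}{\zeta}\right\rceil .
$$

*Apply (2) to at most $T$ pairs $(k_t,v_t)$, each determined before its own coin is drawn. With probability at least $1-\zeta$, for all $t$ and all $\|q\|\le B$,*

$$
\widehat Z_t(q)\le2Z_t(q),\qquad\|\widehat{\mathrm{Att}}_t(q)-\mathrm{Att}_t(q)\|\le\delta .
$$

*Proof.* For the analysis, pad the stream with zero vectors to length $T$. Call a quantity indexed by $t$ *predictable* if it is determined before coin $t$. Let $x_t=(v_t,1)$, so that $\|x_t\|\le\sqrt2$.

**A finite family of predictable weights.** A *schedule* is a list of at most $J$ pairs $(j,\sigma)\in\{1,\dots,T\}\times\{\pm1\}$, with repetitions allowed. There are at most $(2T+1)^J$ schedules. Each defines the predictable quantities

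$$
g_t=\rho\sum_{(j,\sigma):\,j\le t}\sigma k_j,\qquad a_t=e^{\langle g_t,k_t\rangle}.
$$

For every realized stream and every $\|q\|\le B$, some schedule satisfies

$$
|\langle q-g_t,k_t\rangle|\le\rho\quad\text{for all }t. \tag{6}
$$

To construct it, start from $g=0$ and process $t=1,\dots,T$. While $|\langle q-g,k_t\rangle|>\rho$, let $\sigma$ be the sign of this inner product, list $(t,\sigma)$, and add $\rho\sigma k_t$ to $g$. Each addition lowers $\|q-g\|^2$ by more than $2\rho^2-\rho^2=\rho^2$. So there are at most $J$ additions.

**Concentration.** Fix a schedule and a level $\lambda\in\{2^ie^{-B}:0\le i\le I\}$. Let $\chi_t$ be the predictable indicator that

$$
a_t/p_t\le4\lambda/K\quad\text{and}\quad\sum_{j\le t}a_j\le2\lambda .
$$

Then $X_t=\chi_t(\omega_t-1)a_tx_t$ are martingale differences. We have $|\omega_t-1|\le1/p_t$, and the conditional variance of $\omega_t$ is at most $1/p_t$. Hence

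$$
\|X_t\|\le\frac{6\lambda}K,\qquad
\sum_t\mathbb E[\|X_t\|^2\mid\text{past}]\le\sum_t\frac{2\chi_ta_t^2}{p_t}\le\frac{16\lambda^2}K .
$$

By (5), some partial sum has norm at least $\rho\lambda$ with probability at most $2e^{-K\rho^2/36}$. A union bound shows that, with probability at least $1-\zeta$,

$$
\Big\|\sum_{j\le t}X_j\Big\|\le\rho\lambda\quad\text{for all schedules, levels, and times.} \tag{7}
$$

**Transfer to all queries.** Assume (7) and write $w_j=e^{\langle q,k_j\rangle}$. We prove by induction on $t$ that

$$
\Big\|\sum_{j\le t}(\omega_j-1)w_jx_j\Big\|\le17\rho\,Z_t(q)\quad\text{for all }\|q\|\le B. \tag{8}
$$

The case $t=0$ is empty. Since $17\rho\le1/2$, the last coordinate of (8) gives $\widehat Z_t(q)\le2Z_t(q)$.

Suppose that (8) holds before time $t$. Fix $q$ and write $Z=Z_t(q)$. Choose a schedule satisfying (6) and a level with $Z\le\lambda<2Z$. By (6), we have $a_j\le2w_j$ and $|w_j-a_j|\le2\rho a_j$. In particular, $\sum_{j\le t}a_j\le2Z\le2\lambda$. If $j\le t$ and $p_j<1$, then

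$$
p_j\overset{(a)}\ge Ks_j(q)\overset{(b)}\ge\frac{Kw_j}{2Z_j(q)}\ge\frac{Ka_j}{4\lambda},
$$

where (a) uses the choice of $r_j$ and (b) uses the induction hypothesis at time $j-1$. Thus every $j\le t$ has $\chi_j=1$ or $\omega_j=1$. By (7),

$$
\Big\|\sum_{j\le t}(\omega_j-1)a_jx_j\Big\|\le2\rho Z .
$$

The last coordinate of this bound gives $\sum_{j\le t}(\omega_j+1)a_j\le4Z+2\rho Z\le5Z$. Replacing $a_j$ by $w_j$ in the vector sum therefore changes it by at most $\sqrt2\cdot2\rho\cdot5Z\le15\rho Z$. This proves (8).

Finally,

$$
\widehat{\mathrm{Att}}_t(q)-\mathrm{Att}_t(q)
=\frac{\sum_{j\le t}(\omega_j-1)w_jv_j}{Z}+\widehat{\mathrm{Att}}_t(q)\,\frac{Z-\widehat Z_t(q)}{Z}.
$$

Since $\|\widehat{\mathrm{Att}}_t(q)\|\le1$, (8) bounds each term by $17\rho$. The total is at most $\delta$. ∎

*Proof of Theorem 1.* We first specify $r_t$. Set $r_1=0$. For $t>1$, we have $s_t=1/(1+e^f)$, where

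$$
f(q)=\ln\sum_{j<t}\omega_je^{\langle q,k_j-k_t\rangle}
$$

is convex and $2$-Lipschitz. Projected gradient descent from zero minimizes $f$ over the ball within $\ln2$ in $O(1+B^2)$ steps. Its output is a valid $r_t$, and it depends only on $k_t$ and the kept keys and weights.

**Part 1.** For each agent, we process the recorded positions and the current position in increasing order. Suppose that all kept keys, values, and weights before position $t$ are known. The circuit gives $y_t$, and hence $h_t^0$.

Given $h_t^{\ell-1}$, we compute $q_t,k_t,v_t,r_t$, and $p_t$ for each head of layer $\ell$. The presence or absence of a record tells us whether $\omega_t$ is $1/p_t$ or $0$. This determines the head outputs, and hence $h_t^\ell$. A position with no record has weight zero in every head, so its activations are never needed later. We thus recover all kept entries and $\widehat F$.

For a new token, the same calculation applies to each of the at most $2^H$ patterns of coins. The probability of a pattern is the product of the factors $p_t$ or $1-p_t$ met along the way.

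**Part 2.** Apply Lemma 2 to each head with $\delta=\eta/\Lambda$ and $\zeta=\eta/H$. A head's key and value depend only on the new token, the past, and the coins of lower layers. They are therefore determined before its own coin. With probability at least $1-\eta$, the lemma's conclusion holds for all heads.

On this event, each head output is within $\delta$ of the full attention (1) over the keys and values of the circuit run. The circuit run is thus a $\delta$-perturbed run. Stability gives $\|\widehat F-F\|_\infty\le\eta$ at all times.

It remains to count records. By (2), a kept position has $\omega_t\ge1$ and $\omega_ts_t(r_t)\ge1/(2K)$. Hence

$$
\frac{\omega_te^{\langle r_t,k_t\rangle}}{\widehat Z_t(r_t)}
=\frac{\omega_ts_t(r_t)}{1-s_t(r_t)+\omega_ts_t(r_t)}\ge\frac1{2K+1}.
$$

Also, $\sum_{j\le t}\omega_j=\widehat Z_t(0)\le2T$. Applying Lemma 1 to the kept positions of each head bounds the number of records by

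$$
M=H\left\lceil e^{B+2}(2K+1)(2B+\ln(2T)+1)\right\rceil .
$$

Since $K=O((1+B)^2(\Lambda/\eta)^4\ln(2TH))$, this has the stated order. Theorem 1 follows. ∎

### A.2 Proofs for Circuit-Guided Moderation

*Proof of Theorem 2.* **Running time.** A record has at most $TH|\mathcal V|$ possible values, and there are at most $H\le M$ agents. The number of circuits with at most $M$ records is therefore at most

$$
(TH|\mathcal V|+1)^{2M}=e^{O(\Gamma)}.
$$

This also proves the memory bound. By part 1 of Theorem 1, the circuit game is a finite acyclic stochastic game with perfect information. Backward induction gives its value, and strategies for both players that are optimal against all history-dependent opponents.

Only speaking nodes need explanation. Let $U_y$ be the continuation value of token $y$. Under greedy decoding, the adversary minimizes $U_y$ over the tokens whose scores are within $2(\gamma+\eta)$ of the largest. Under sampling, it minimizes $\sum_yc_yU_y/\sum_yc_y$, where each $c_y$ ranges over a closed positive interval. If the minimum is $\mu$, it is attained by taking $c_y$ largest when $U_y<\mu$ and smallest otherwise. So it suffices to sort the $U_y$ and try each threshold. The total time is $Ne^{O(\Gamma)}\,\mathrm{poly}$.

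**The computed strategy works with the real agents.** Fix an adversary in the real game at tolerance $\gamma$, and let it play against $\widehat\pi$. Let $\mathcal E$ be the event of part 2 of Theorem 1 for this play, so that $\Pr(\mathcal E)\ge1-\eta$.

Define an adversary in the circuit game that copies the real one while its moves are legal, and plays arbitrarily afterwards. Couple the two plays by using the same randomness while they agree. On $\mathcal E$, there is no overflow, and scores within $\gamma$ of $F$ are within $\gamma+\eta$ of $\widehat F$. The two plays then follow the same path, and their payoffs differ by at most $\eta$. Outside $\mathcal E$, the payoffs differ by at most one. The circuit play has expected payoff at least $\widehat V$, so

$$
\mathrm{val}(\widehat\pi,\gamma)\ge\widehat V-2\eta. \tag{9}
$$

**No tolerant strategy does much better.** Let $\pi^\star$ be optimal in the real game at tolerance $\gamma+2\eta$. By backward induction, we may take it to be a function of the path, defined on all paths. It can then also be played in the circuit game. There it earns at most $\widehat V$ against the optimal adversary.

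Define a real adversary that maintains a circuit with its own coins and copies this optimal adversary until an overflow or an illegal move. Theorem 1 applies to the resulting play, because each move depends only on earlier coins. On its good event, scores within $\gamma+\eta$ of $\widehat F$ are within $\gamma+2\eta$ of $F$, so all copied moves are legal. The same coupling gives

$$
\mathrm{val}(\gamma+2\eta)\le\widehat V+2\eta. \tag{10}
$$

The value is nonincreasing in the tolerance, and $\eta=\varepsilon/4$. Hence (9) and (10) imply (3), which proves Theorem 2. ∎

*Proof of Corollary 1.* Apply Theorem 2 with accuracy $\varepsilon/100$ to the one-round protocol, and run $\widehat\pi$. There are no speaking nodes, so the nonnegative variable $\max_{\mathcal A}S(\mathcal A)-S(\widehat{\mathcal A})$ has mean at most $\varepsilon/100$. Markov's inequality gives the claim. ∎

### A.3 Proofs of the Lower Bounds

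*Proof of Theorem 3.* **Part 1.** We use attention to look up about $e^B$ keys, as in the space lower bound of Liberty et al. (2026). Take a quantified 3-CNF formula with $n$ variables and $c$ clauses. Set $s=n+c$, $T=4s$, and $B=\ln(12s)$.

The protocol first delivers $3s$ blank tokens. For each variable in order, one player then delivers or skips a token $x_i$. The moderator controls existential variables and the adversary controls universal ones. Delivery means that the variable is true. Finally, the protocol delivers one token for each clause. All embeddings are one-hot.

The first layer has three heads. In each, $x_i$ has the basis vector $\mathbf e_i$ as its key and has value $1$. Other tokens have key and value zero. In head $a$, a clause token has query $B\mathbf e_i$, where $i$ is the variable of its $a$-th literal. Other queries are zero. If $x_i$ was delivered, the output is at least $e^B/(e^B+4s)=3/4$. Otherwise attention is uniform, and the output is at most $n/(3s+n)\le1/4$.

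Let $\psi$ equal $0$ below $1/3$, equal $1$ above $2/3$, and be linear in between. Applying $\psi$ to the three outputs recovers the three truth values. A ReLU network then writes a number $b\in[0,1]$. It is always $0$ at non-clause tokens, and at a clause token it indicates that the clause is violated.

The second layer has one head with query $B$, key $b$, and value $b$. Its output $z$ is $0$ if no clause so far is violated, and is at least $3/4$ otherwise. The readout and the payoff are $1-\psi(z)$.

Perturbations with $\delta\le1/12$ change neither the numbers $b$ nor the readout. Larger ones change the readout by at most $1\le12\delta$. So the agent is $12$-stable.

The value is $1$ if the quantified formula is true and $0$ otherwise. Deciding this is PSPACE-hard (Stockmeyer and Meyer, 1973). If all variables are existential, the protocol is one-round selection and its value decides 3-SAT. Under ETH, 3-SAT has no $2^{o(n+c)}$ algorithm (Impagliazzo et al., 2001). Since $e^B=12(n+c)$, part 1 follows.

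**Part 2.** Use the same construction with $n'$ universal variables followed by $n'$ existential variables. Let $2n'$ clauses state that the two blocks are equal, repeating a literal to give each clause length three. The value is $1$, and $e^B=48n'$.

Let the adversary choose its block uniformly at random. After that block, every play is at the same node, so the law of the second block depends only on the moderator's state. With $b$ bits of memory, the blocks agree with probability

$$
2^{-n'}\sum_{\text{state}}\ \sum_{x\in\{0,1\}^{n'}}\Pr(\text{state}\mid\text{first block}=x)\Pr(\text{second block}=x\mid\text{state})\le2^{b-n'}.
$$

Payoff $1/2$ thus requires $b\ge n'-1=\Omega(e^B)$.

**Part 3.** The task consists of $n$ blank tokens of value $0$. Message $j$ is one token whose value is a hidden, independent, uniform sign $\sigma_j$. One uniform head outputs

$$
z=\frac{\sum_{j\in\mathcal A}\sigma_j}{n+|\mathcal A|}.
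$$

The readout and the payoff equal $8z-1$ clipped to $[0,1]$, so $\Lambda=8$.

By Hoeffding's inequality, at least $n/3$ signs are positive with probability at least $1-e^{-n/18}$. Delivering exactly those messages then gives payoff $1$. For a fixed $\mathcal A$, a positive readout requires $\sum_{j\in\mathcal A}\sigma_j>n/8$. This has probability at most $e^{-n/128}$.

Fix the coins of a selector that makes at most $Q$ runs. Consider the combinations that it runs and outputs when every observed readout is zero. These at most $Q+1$ combinations do not depend on the signs. The selector earns zero unless one of them has a positive readout. Its expected payoff is therefore at most $(Q+1)e^{-n/128}$. Coming within $1/2$ of the optimum for all signs requires

$$
Q+1\ge(1/2-e^{-n/18})\,e^{n/128}.
$$

**Part 4.** Use the protocol of part 1 with a single blank token, and add a greedy speaking node at the end. The payoff is $1$ exactly when the agent says "yes."

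The first layer has one uniform head. The blank has value $\mathbf e_0$, the token $x_i$ has value $\mathbf e_i$, and other tokens have value zero. At a clause token in position $t$, the output has $z_0=1/t$. It has $z_i=1/t$ if $x_i$ was delivered and $z_i=0$ otherwise.

Assign $z_0-z_i$ to a positive literal and $z_i$ to a negative one. Let $b$ be the minimum over the clause's literals, clipped to $[0,1]$, and let $b=0$ at other tokens. Then $b=1/t$ at violated clauses and $b=0$ elsewhere.

A second uniform head averages $b$. Its output is $0$ if all clauses hold, and is at least $T^{-2}$ otherwise. We use it as the score of "no." We give "yes" the score $T^{-2}/2$ and all other tokens the score $0$. A $\delta$-perturbation changes $b$ by at most $2\delta$ and the scores by at most $3\delta$. So $\Lambda=3$, and $\mathrm{val}(0)$ is the truth value of the quantified formula. This proves Theorem 3. ∎

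## B Discussions

Our results concern worst-case complexity and do not give a practical method for current models. Cohen (2026) reports that $e^B$ is large on real caches, and $\Lambda$ can grow exponentially with depth. We have not optimized the dependence on $\Lambda/\varepsilon$.

The payoff and the history are known to the moderator. When the correct answer is unknown, Theorem 2 optimizes a learned score and inherits that score's errors.

A token's recipients are fixed before its coins are drawn, as Lemma 2 requires. To filter generated messages after reading them, a protocol must hold the pending text in its nodes. Its size is then exponential in the text of one round, although it remains linear in the number of rounds. We leave open whether this cost can be avoided.
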